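\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E_0}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{Bayesian Basis Exploration Does Not Average:\\ A Sharp Bound for Hierarchical Log-Concave Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian spline regression usually reports an average over numbers of knots and smoothing parameters. One might expect this average to offset the underfitting of the individual models, because their approximation errors nearly cancel. We show that it does not, for a reason that is not specific to splines. Consider Gaussian regression with any design, any true function, and any mixture of log-concave priors. The share of the posterior risk $T$ that is due to variation between models is at most of order $(\sigma_0^2H/T)^{1/2}$, where $H$ measures the information that the data carry about the hyperparameter. The bound is nonasymptotic and sharp, and $H=O(\log n)$ for penalty-induced spline priors under every hyperprior. For Gaussian components we obtain a lower oracle inequality: the posterior mean cannot improve on the best single model to first order. We also show that hierarchical and empirical Bayes estimates agree to a smaller order than their error. For univariate splines the lost benefit of averaging is polynomial in $n$, and we identify the critical power to which the model weights must be raised before averaging takes effect. Below that power the risk falls by a factor of $\log n$, adaptation is retained, and the resulting intervals have asymptotically exact across-the-function coverage.
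\end{abstract}

\section{Introduction}

Consider the regression model
\begin{align}\label{eq:model}
y_i=f_0(x_i)+\varepsilon_i,\quad \varepsilon_i\stackrel{\rm iid}{\sim}\mathrm N(0,\sigma_0^2),\quad i=1,\dots,n,
\end{align}
with fixed design points in $[0,1]^p$. A common Bayesian analysis expands the regression function in tensor-product B-splines, gives the coefficients a Gaussian prior, and leaves the number of knots and the smoothing parameters to a hyperprior. \citet{lim} call this Bayesian basis exploration (BBE). Their simulations show that BBE underfits when $f_0$ is not itself a spline, so that its credible intervals cover too rarely. They respond with a prior whose precision matrix is a convex combination of a roughness penalty and a ridge penalty, and they prove posterior contraction at the minimax rate up to a logarithmic factor.

The output of BBE is an average over models, and there are two reasons to hope that averaging will absorb the approximation error. First, disagreement between models is added to the posterior variance, which is the usual argument for model averaging \citep{hoeting}. Second, spline spaces with different numbers of equally spaced knots are not nested. Their errors oscillate at different frequencies and largely cancel in an average. Neither effect is excluded by a lower bound for each model separately.

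Existing theory does not decide whether these effects occur. For a fixed list of misspecified models and iid data, posterior model probabilities tend to zero or one even when models are tied \citep{berk,yangzhu,huggins}. This supports the view that Bayesian averaging does not combine models \citep{minka,yao}. In nonparametric regression, however, the models grow with $n$, and many of them compete at every sample size. Here the general results are upper bounds, which show that exponential weighting is almost as good as the best model \citep{leung,dalalyan}. Lower bounds have been obtained in specially constructed examples \citep{lecue,compton}, while frequentist averaging is known to be able to beat the best model \citep{pengyang}. \citet{rs17} give conditions under which hierarchical and empirical Bayes procedures have the same rate, and \citet{rs20} show that credible balls from sieve priors can require inflation by $\sqrt{\log n}$.

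We settle the question for all mixtures of log-concave priors, with no condition on the design or on $f_0$. Theorem~\ref{thm:main} bounds the between-model variance by the geometric mean of the posterior risk and an information term. For BBE the information term is logarithmic in $n$, so averaging changes neither the error nor the posterior variance to first order in the risk. The theorem does not require a unique best model, identifiable hyperparameters, or a prior mass condition. For Gaussian components, Theorem~\ref{thm:oracle} reverses the usual oracle inequality, and Theorem~\ref{thm:eb} shows that all near-maximizers of the marginal likelihood give nearly the same fit. The bounds also indicate how much the model weights must be flattened before averaging can help. Theorem~\ref{thm:temp} shows that this threshold is exact for univariate BBE and that crossing it removes the underfitting.

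Section~\ref{sec:setup} describes the priors and the measure of complexity. Section~\ref{sec:main} contains the general results, Section~\ref{sec:temp} applies them to splines, and Section~\ref{sec:disc} discusses their scope. All proofs are in the Appendix.

\subsection{Notation}

We write $\mu=(f_0(x_1),\dots,f_0(x_n))^T$ and identify a function with its vector of values at the design points. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_n=n^{-1/2}|\cdot|$. For matrices, $\|\cdot\|_{\rm sp}$ and $\|\cdot\|_{\rm F}$ are the spectral and Frobenius norms. Expectation under \eqref{eq:model} is $\E$. The relation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Constants are universal in Sections~\ref{sec:setup} and~\ref{sec:main}. In Section~\ref{sec:temp} they may depend on $f_0$, $\sigma_0$, and the constants in the assumptions.

\section{Bayesian Basis Exploration as Model Averaging}\label{sec:setup}

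\subsection{Hierarchical Priors}

Let $\pi$ be a finite measure on a set $\mathcal H$ of hyperparameters. Each $h\in\mathcal H$ specifies, measurably, an error variance $\sigma_h^2$ and a prior $\Pi_h$ for $f\in\mathbb R^n$. Denote the marginal density of $y$ by $m_h(y)$, and the conditional posterior mean and covariance of $f$ by $\hat f_h(y)$ and $\Sigma_h(y)$. For $\beta\in(0,1]$, define the model weights and the averaged estimate by
\begin{align}\label{eq:w}
w(dh)\propto m_h(y)^\beta\,\pi(dh),\qquad \bar f=\av{\hat f_h},
\end{align}
where $\av{\cdot}$ denotes integration against the probability measure $w$. The usual posterior has $\beta=1$. Smaller powers will be needed in Section~\ref{sec:temp}.

Our results concern the quantities
\begin{align*}
Q=\E\av{|\hat f_h-\mu|^2},\qquad V=\E\av{|\hat f_h-\bar f|^2},\qquad W=\E\av{\tr\Sigma_h}.
\end{align*}
Thus $Q$ is the risk of drawing one model from $w$ and reporting its estimate, $V$ is the between-model variance, and $W$ is the within-model variance. The risk of the average is
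\begin{align}\label{eq:QV}
\E|\bar f-\mu|^2=Q-V,
\end{align}
and the expected posterior variance is $W+V$. Hence $V$ measures both of the effects described in the Introduction. The posterior risk, that is, the expected squared distance of a posterior draw from $\mu$, is $T=Q+W$. We also write $R_h=\E|\hat f_h-\mu|^2$ for the risk of a fixed model and $\bar R=\E\av{R_h}$.

\subsection{The Penalty-Induced Prior}\label{sec:prior}

Let $k=(k_1,\dots,k_p)$ contain the numbers of equal knot intervals. Let $B_k\in\mathbb R^{n\times J}$ be the B-spline design matrix, $G_k=n^{-1}B_k^TB_k$, and $P_k$ the second-order difference penalty matrix. We restrict $k$ to the set $\mathcal K$ on which $G_k$ is nonsingular. The prior of \citet{lim} has hyperparameter $h=(k,\tau,\lambda,\sigma)$ with $\tau\in(0,1]$ and $\lambda>0$. It gives the mean level of $f$ the law $\mathrm N(0,\sigma^2\kappa^2)$. Independently, it gives the centered spline $B_k\theta$ a density proportional to
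\begin{align*}
\exp\Big\{-\frac{(1-\tau)\theta^TP_k\theta+\tau\theta^TG_k\theta}{2\lambda\sigma^2}\Big\}.
\end{align*}
The choice $\tau=1$ is the g-prior.

For any centered Gaussian $\Pi_h$, we have $\hat f_h=S_hy$ with a symmetric matrix $S_h$, and $m_h$ is the $\mathrm N(0,\sigma_h^2(I-S_h)^{-1})$ density. In the present case $S_h$ has the same range as $B_k$. Its eigenvalue on the constants is $s_0=n\kappa^2/(1+n\kappa^2)$, and its eigenvalues on the centered splines are
\begin{align}\label{eq:eig}
s_j=\frac{n\lambda}{n\lambda+\rho_j},\qquad \rho_j=\tau+(1-\tau)\gamma_j,\qquad j=1,\dots,J-1.
\end{align}
Here $\gamma_j\ge0$ are the eigenvalues of $G_k^{-1}P_k$ other than the zero eigenvalue of the constants. The eigenvectors depend only on $k$.

\subsection{Complexity of the Hyperparameter}

Generate $y$ from \eqref{eq:model} and then draw $h$ from $w$. Let $\mathcal I$ be the mutual information between $h$ and $y$, and put $H=1+\mathcal I$. For a family of centered Gaussian priors, let $N$ be the smallest number of Borel sets of spectral-norm diameter at most $(n\sigma_0^2+|\mu|^2)^{-1}$ that cover $\{\sigma_h^{-2}(I-S_h):h\in\mathcal H\}$.

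\begin{lemma}[Complexity]\label{lem:H}
The following bounds hold for every $\pi$ and $\beta$.
\begin{enumerate}[label=\rm(\roman*),nosep]
\item If $\mathcal H$ is finite, then $H\le1+\log\#\mathcal H$.
\item If every $\Pi_h$ is centered Gaussian, then $H\le2+\log N$.
\item For the prior of Section~\ref{sec:prior} with $|\sigma_0^2/\sigma^2-1|\le1/2$, and for every design, $N\le\{C(n+|\mu|^2/\sigma_0^2)\}^{p+4}$.
\end{enumerate}
\end{lemma}

Thus $H=O(\log n)$ for BBE with bounded $f_0$, although $\tau$ and $\lambda$ are continuous and $\lambda$ is unbounded. Part (ii) gives the same order for a Gaussian process prior with finitely many hyperparameters, provided that their ranges and the Lipschitz constant of $h\mapsto S_h$ are polynomial in $n$.

\section{Collapse of the Model Average}\label{sec:main}

We use two assumptions, neither of which involves the design or $f_0$.
\begin{enumerate}[label=\rm(A\arabic*)]
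\item\label{a1} Each $\Pi_h$ is log-concave, possibly supported on an affine subspace, and $\sup_h|\hat f_h(0)|<\infty$.
\item\label{a2} For some $\delta\in[0,1/2]$, we have $|\sigma_0^2/\sigma_h^2-1|\le\delta$ for all $h$.
\end{enumerate}
Assumption~\ref{a1} covers Gaussian and Laplace priors and their restrictions to convex sets, such as monotone splines. Its second part is automatic for symmetric priors and for finite families. The mixture itself need not be log-concave. In \ref{a2}, the case $\delta=0$ corresponds to a known error variance.

\begin{theorem}[Between-model variance]\label{thm:main}
Under \ref{a1} and \ref{a2}, for every $n$, $\mu$, $\pi$, and $\beta\in(0,1]$,
\begin{align*}
V\le\frac{5\sigma_0}{\beta}\sqrt{HT}+3\delta T,\qquad\big|\sqrt Q-\sqrt{\bar R}\big|\le4\sigma_0\sqrt H.
\end{align*}
\end{theorem}

In nonparametric problems $T/\sigma_0^2$ typically grows as a power of $n$. With $\beta=1$, $H=O(\log n)$, and $\delta\to0$, the theorem then gives $V=o(T)$. By the second bound, a model drawn from the posterior also has the same risk, to first order, as if it had been fixed in advance. In particular, model uncertainty cannot repair underfitting. If $W=o(Q)$, $\sigma_0^2H=o(Q)$, and $\delta\to0$, then the ratio $(W+V)/(Q-V)$ of total posterior variance to squared error tends to zero.

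The proof starts from Stein's identity, as in \citet{george} and \citet{leung}. For $\delta=0$, the identity expresses $\beta V$ as the weighted average of variables $X_h$ that have mean zero for every fixed $h$. Averaging can therefore gain only as much as the weights gain by favoring large values of $X_h$. We control this selection bias by mutual information, following \citet{russo}. This requires exponential moments of $X_h$, whose variance was studied by \citet{bellec}. Log-concavity makes $\hat f_h$ a contraction, and we obtain the moments from the Gaussian change-of-variables formula \citep{ramer}; see Lemma~\ref{lem:X}.

\begin{remark}[Unknown variance]
With an inverse gamma prior on $\sigma^2$, Theorem~\ref{thm:main} applies to the posterior conditioned on $|\sigma_0^2/\sigma^2-1|\le\delta$, because this is the posterior for a restricted $\pi$. Whenever the posterior of $\sigma$ is consistent, as in Theorem~1 of \citet{lim}, this event has posterior probability tending to one for some $\delta\to0$.
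\end{remark}

The first bound has the correct dependence on $T$, $H$, and $\beta$. The example is the random energy model of \citet{derrida}.

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $\mu=0$, $\sigma_0=1$, and $\delta=0$. Let $\pi$ be uniform over $m\ge2$ point masses located at orthogonal vectors of length $r$. Then $T=r^2$, and there are universal constants $c,C>0$ such that $V\ge c\beta^{-1}\sqrt{HT}$ whenever $\beta^2T\ge C\log m$.
\end{proposition}

For Gaussian components the within-model variance can be removed from the bound.

\begin{theorem}[Lower oracle inequality]\label{thm:oracle}
Suppose that every $\Pi_h$ is centered Gaussian and $\delta=0$. For every $\mu$, $\pi$, $\beta\in(0,1]$, and $\eta\in(0,1)$,
\begin{align*}
\E|\bar f-\mu|^2\ \ge\ (1-\eta)\bar R-\frac{44\sigma_0^2H}{\eta\beta^2}\ \ge\ (1-\eta)\inf_{h}R_h-\frac{44\sigma_0^2H}{\eta\beta^2}.
\end{align*}
\end{theorem}

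The inequality holds at each $\mu$ separately, and $\pi$ may even depend on $\mu$. It bears on a design choice of \citet{lim}. A mixture of BBE and a proper Bayesian P-spline prior could do no better, to first order, than the best member of the two families. Combining the two penalties instead creates new smoothers $S_h$ and can therefore lower $\inf_hR_h$.

The next theorem extends the comparison from models drawn from the posterior to models found by optimization.

\begin{theorem}[Agreement of near-maximizers]\label{thm:eb}
Suppose that every $\Pi_h$ is centered Gaussian and $\delta=0$, and put $L=2+\log N$. Let $\ell_h(y)=\log m_h(y)+c_h$, where the $c_h$ are deterministic and $\sup_h\ell_h(\mu)<\infty$. Let $h_1$ and $h_2$ be data-dependent, possibly randomized, choices satisfying $\E(\sup_h\ell_h-\ell_{h_i})\le\Delta$ for some $\Delta>0$. Then
\begin{align*}
\E|\hat f_{h_1}-\hat f_{h_2}|\le C(\sigma_0\Delta)^{1/2}(LR_*)^{1/4},\qquad R_*=\E R_{h_1}+\E R_{h_2}+\sigma_0^2L.
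\end{align*}
\end{theorem}

The right-hand side is $o(\sqrt{R_*})$ as soon as $\sigma_0^2\Delta^2L=o(R_*)$. To compare hierarchical and empirical Bayes, write $\pi(dh)\propto e^{c_h}\pi_0(dh)$ with a probability measure $\pi_0$. Let $h_1$ be a posterior draw and let $h_2$ maximize $\ell_h$. Since $\av{\ell_h}\ge\log\int e^{\ell_h}d\pi_0$, we may take
\begin{align*}
\Delta=\E\Big(\sup_h\ell_h-\log\int e^{\ell_h}d\pi_0\Big).
\end{align*}
For a finite family with arbitrary prior weights and uniform $\pi_0$, this is at most $\log\#\mathcal H$. By Jensen's inequality, the same bound then holds for $\E|\bar f-\hat f_{h_2}|$. The two estimates therefore merge on the scale of their error, however many modes the marginal likelihood has. Other forms of merging are studied by \citet{petrone}. Our proof resamples a small part of the noise, a device familiar from the study of Gaussian maxima \citep{chatterjee}.

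\section{Tempered Basis Exploration}\label{sec:temp}

We now determine what the collapse costs for splines and how it can be avoided. Let $p=1$ and let the spline order be $l\ge4$, so that $J=k+l-1$. We use the prior of Section~\ref{sec:prior} with $\sigma=\sigma_0$ and $\tau\in[\tau_0,1]$ for a fixed $\tau_0>0$. Statements in this section hold for all sufficiently large $n$.
\begin{enumerate}[label=\rm(A\arabic*),start=3]
\item\label{a3} The empirical distribution function of the design is within $O(n^{-1/3})$, uniformly, of a distribution function with a positive Lipschitz density $\omega$ on $[0,1]$.
\item\label{a4} The function $f_0$ belongs to $C^{l+1}[0,1]$ and is not a polynomial of degree less than $l$.
\item\label{a5} The parameters $k$, $\tau$, and $\lambda$ are independent a priori, and the prior of $\lambda$ does not depend on $n$. For some $c_1,c_2>0$, the prior on $\mathcal K$ satisfies $-c_1(1+k\log k)\le\log\pi(k)\le c_1-c_2k\log k$ and $|\log\pi(k+1)-\log\pi(k)|\lesssim\log n$.
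\end{enumerate}
Assumption~\ref{a3} holds for a regular grid and for almost every iid sample from $\omega$. The hyperpriors for $k$, $\tau$, and $\lambda$ used by \citet{lim} satisfy \ref{a5}, with $\tau_0$ equal to their truncation point.

\begin{corollary}[Cost of the collapse]\label{cor:gap}
Under \ref{a3} and \ref{a4}, we have $\inf_hR_h\gtrsim n^{1/(2l+1)}$, and the posterior mean satisfies
\begin{align*}
\E\|\bar f-f_0\|_n^2\gtrsim n^{-2l/(2l+1)}
\end{align*}
uniformly over all hyperpriors on $(k,\tau,\lambda)$. In contrast, the equally weighted average of $\hat f_h$ over $K\le k<2K$, with $\tau=\lambda=1$ and $K=\lceil n^{1/(2l+2)}\rceil$, has risk $O(n^{-(2l+1)/(2l+2)})$.
\end{corollary}

The gain from fixed weights is the bias cancellation known from averaged histograms and random forests \citep{scott,arlot}. The corollary shows that no hyperprior can produce it. We therefore temper the weights, taking
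\begin{align}\label{eq:tw}
w(k,d\tau,d\lambda)\propto\{\pi(k)\,m_h(y)\}^\beta\,\pi(d\tau,d\lambda).
\end{align}
This is a special case of \eqref{eq:w}, and the conditional posteriors are unchanged. The estimate is $\bar f=\bar Sy$ with $\bar S=\av{S_h}$. Let $d_i(S)$ be the Euclidean norm of the $i$th row of a matrix $S$, and let $z_a$ be the $(1-a/2)$-quantile of the standard normal law. Define the intervals
\begin{align*}
\mathcal C_i=\big[\bar f_i-z_a\sigma_0d_i(\bar S),\ \bar f_i+z_a\sigma_0d_i(\bar S)\big].
\end{align*}
We assess them by their across-the-function coverage, in the sense of \citet{wahba} and \citet{nychka}. Put $k_n=(n/\log n)^{1/(2l+1)}$.

\begin{theorem}[Critical power]\label{thm:temp}
Suppose that \ref{a3} and \ref{a5} hold and that $\beta k_n\to\infty$.
\begin{enumerate}[label=\rm(\roman*)]
\item Under \ref{a4}, there is a constant $C_0$ such that $\beta^2k_n\ge C_0$ implies $\E\|\bar f-f_0\|_n^2\asymp k_n(\log n)/n$.
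\item Under \ref{a4}, if $\beta^2k_n\to0$, then $\E\|\bar f-f_0\|_n^2\asymp k_n/n$ and
\begin{align*}
\frac1n\sum_{i=1}^n\mathbf 1\{f_0(x_i)\in\mathcal C_i\}\to1-a\quad\text{in probability}.
\end{align*}
The coverage statement remains true if $\sigma_0$ is replaced by a consistent estimator in both the weights and the intervals.
\item If $f_0\in C^\alpha[0,1]$ for some $\alpha\in\{1,\dots,l\}$, then $\E\|\bar f-f_0\|_n^2\lesssim((\log n)/n)^{2\alpha/(2\alpha+1)}$.
\end{enumerate}
\end{theorem}

Part (i) includes the ordinary posterior and every fixed power $\beta$. It is a consequence of Theorem~\ref{thm:oracle}, and part (ii) shows that the threshold given by that theorem is exact. Below the threshold, the risk $k_n/n$ is of smaller order than that of every single model in the family. The number of knots is still of order $k_n$, so the bias is removed by cancellation rather than by a larger basis. The choice $\beta=k_n^{-3/4}$ satisfies the conditions of (ii) and (iii) and depends only on $n$ and $l$.

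\section{Discussion}\label{sec:disc}

For mixtures of log-concave priors, integrating over a hyperparameter of low complexity is equivalent, to first order in the posterior risk, to selecting it. Bias can then be reduced only by improving the individual models, as a roughness penalty aims to do, or by departing from posterior weights, as in Section~\ref{sec:temp}.

Our results have several limitations. The errors are Gaussian throughout. Theorems~\ref{thm:oracle} and~\ref{thm:eb} assume a known variance, and Theorem~\ref{thm:temp} is univariate. The intervals $\mathcal C_i$ are sampling intervals around a tempered average rather than credible intervals. Their coverage is an average over the design at each fixed $f_0$, and we do not claim uniformity over a smoothness class. Finally, $k_n$ grows slowly for cubic splines, and we have not studied the effect of tempering at moderate sample sizes.

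\appendix
\section*{Appendices}

\section{Proofs of the Main Results}

By rescaling, we take $\sigma_0=1$ in this section. Put $t_h=\sigma_h^{-2}$ and $v_h=\hat f_h(\mu+\varepsilon)-\mu$. Differentiating under the integral sign gives
\begin{align*}
\nabla\log m_h(y)=t_h(v_h-\varepsilon),\qquad S_h:=\nabla\hat f_h=t_h\Sigma_h.
\end{align*}
For centered Gaussian priors this agrees with the earlier definition of $S_h$. The conditional posterior is a log-concave measure multiplied by $\exp(-t_h|f-y|^2/2)$. Its covariance is therefore at most $t_h^{-1}I$ \citep{bl}, so that $0\preceq S_h\preceq I$. In particular, $v_h$ is $1$-Lipschitz in $\varepsilon$, and $\sup_h|v_h|$ grows at most linearly. Define
\begin{align*}
X_h=\varepsilon^Tv_h-\tr S_h,\qquad Y_h=|v_h|^2+\|S_h\|_{\rm F}^2,
\end{align*}
and write $\Cov(a_h,b_h)=\av{a_h^Tb_h}-\av{a_h}^T\av{b_h}$.

We use two standard facts \citep{blm}. A $1$-Lipschitz function $Z$ of a standard Gaussian vector has variance at most one and satisfies $\Pr(|Z-\mathbb EZ|>x)\le2e^{-x^2/2}$. The variational formula for relative entropy, applied to the joint law of $(h,\varepsilon)$ and the product of its marginals, gives
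\begin{align}\label{eq:dv}
\E\av{\Psi_h(\varepsilon)}\le\mathcal I+\sup_h\log\E e^{\Psi_h(\varepsilon)}.
\end{align}

\begin{lemma}\label{lem:stein}
We have $\E\av{X_h}=\beta\,\E\Cov(t_h(v_h-\varepsilon),v_h)$. If $\delta=0$, then $\E\av{X_h}=\beta V$.
\end{lemma}

\begin{proof}
The gradients of $\log m_h$ grow at most linearly, uniformly in $h$, so we may differentiate under $\av{\cdot}$. This gives
\begin{align*}
\operatorname{div}\av{v_h}=\av{\tr S_h}+\beta\Cov(t_h(v_h-\varepsilon),v_h).
\end{align*}
The field $\av{v_h}$ and its derivatives have polynomial growth. Gaussian integration by parts therefore gives $\E\,\varepsilon^T\av{v_h}=\E\operatorname{div}\av{v_h}$, which is the first claim. The second follows because $\varepsilon$ does not depend on $h$.
\end{proof}

\begin{lemma}\label{lem:X}
For every $u\in(0,1/2]$, we have $\E\av{|X_h|}\le u\,\E\av{Y_h}+H/u$.
\end{lemma}

\begin{proof}
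Fix $h$ and $s\in\{-u,u\}$. The map $\varepsilon\mapsto\varepsilon-sv_h(\varepsilon)$ is a diffeomorphism of $\mathbb R^n$, because $sv_h$ is smooth and $1/2$-Lipschitz. Changing variables in the integral of the standard normal density gives
\begin{align*}
1=\E\exp\big\{s\varepsilon^Tv_h-s^2|v_h|^2/2+\log\det(I-sS_h)\big\}.
\end{align*}
Since $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$, the exponent is at least $sX_h-s^2Y_h$. Adding the inequalities for the two signs yields $\E\exp(u|X_h|-u^2Y_h)\le2$. Now apply \eqref{eq:dv}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Decompose
\begin{align*}
\Cov(t_h(v_h-\varepsilon),v_h)=\Cov(v_h,v_h)+\Cov((t_h-1)v_h,v_h)-\Cov(t_h,\varepsilon^Tv_h).
\end{align*}
By the Cauchy--Schwarz inequality, the second term is at most $\delta\av{|v_h|^2}$ in absolute value. The third is at most $2\delta\av{|X_h|+\tr S_h}$ in absolute value. Since $\E\av{\tr S_h}\le3W/2$ and $2\delta\le1\le1/\beta$, Lemma~\ref{lem:stein} gives
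\begin{align*}
V\le2\beta^{-1}\E\av{|X_h|}+3\delta T.
\end{align*}
Also $\|S_h\|_{\rm F}^2\le\tr S_h$, so $\E\av{Y_h}\le3T/2$. If $T\ge4H$, Lemma~\ref{lem:X} with $u=\sqrt{H/T}$ gives $\E\av{|X_h|}\le(5/2)\sqrt{HT}$, which proves the first bound. If $T<4H$, then $V\le T\le2\sqrt{HT}$.

For the second bound, put $Z_h=|v_h|$. Integrating the Gaussian tail bound gives $\E\exp\{(Z_h-\E Z_h)^2/4\}\le3$ for each fixed $h$. Hence \eqref{eq:dv} yields
\begin{align*}
\E\av{(Z_h-\E Z_h)^2}\le4(\mathcal I+\log3)\le5H.
\end{align*}
Moreover, $0\le\sqrt{R_h}-\E Z_h\le1$. Minkowski's inequality now gives $|\sqrt Q-\sqrt{\bar R}|\le\sqrt{5H}+1\le4\sqrt H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Here $v_h=b_h+S_h\varepsilon$ with $b_h=(S_h-I)\mu$, and $R_h=|b_h|^2+\|S_h\|_{\rm F}^2$. The second bound of Theorem~\ref{thm:main} implies
\begin{align*}
Q\le2\bar R+32H,\qquad Q\ge\bar R-8\sqrt{H\bar R}\ge(1-\eta/2)\bar R-32H/\eta.
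\end{align*}
Thus $\E\av{Y_h}\le Q+\bar R\le3\bar R+32H$. Lemmas~\ref{lem:stein} and~\ref{lem:X} with $u=\eta\beta/6$ give $V\le\eta\bar R/2+12H/(\eta\beta^2)$. Substitute these bounds into \eqref{eq:QV}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eb}]
Let $Z_h$ denote any one of
\begin{align*}
b_h^T\varepsilon,\qquad\varepsilon^TS_h\varepsilon-\tr S_h,\qquad\varepsilon^TS_h^2\varepsilon-\tr S_h^2.
\end{align*}
The normal and chi-squared moment generating functions give $\log\E e^{uZ_h}\le2u^2R_h$ for $|u|\le1/4$. Choose a representative from each of the $N$ covering sets. Over these representatives, $\E\max_h(u|Z_h|-2u^2R_h)\le\log(2N)$ for $0<u\le1/4$. Replacing $h$ by its representative changes $Z_h$ and $R_h$ by at most a multiple of $1+|\varepsilon|^2/n$. Taking $u=\sqrt{L/R_*}/4$, we obtain for $i=1,2$ that
\begin{align}\label{eq:Z}
\E|Z_{h_i}|\lesssim\sqrt{LR_*},\qquad\E|S_{h_i}\varepsilon|^2\lesssim R_*,\qquad\E|v_{h_i}|\lesssim\sqrt{R_*}.
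\end{align}
If $\Delta\ge\sqrt{LR_*}$, the last bound already proves the theorem. Otherwise, define $s\in(0,1)$ by $s^2=\Delta/\sqrt{LR_*}$ and put $\varrho=\sqrt{1-s^2}$.

For deterministic constants $c_h'$, we can write
\begin{align*}
F_h(\varepsilon):=\ell_h(\mu+\varepsilon)+|\varepsilon|^2/2=c_h'+b_h^T\varepsilon+\varepsilon^TS_h\varepsilon/2.
\end{align*}
The function $F=\sup_hF_h$ is finite and has at most quadratic growth. Let $g$ be a standard Gaussian vector independent of $(\varepsilon,h_1,h_2)$, and set $\varepsilon'=\varrho\varepsilon+sg$. Then $\mathbb EF(\varepsilon')=\mathbb EF(\varepsilon)$, and
\begin{align*}
|F_{h_1}(\varepsilon')-F_{h_2}(\varepsilon')|\le2F(\varepsilon')-F_{h_1}(\varepsilon')-F_{h_2}(\varepsilon').
\end{align*}
Integrating over $g$ gives
\begin{align*}
\mathbb E_gF_h(\varepsilon')=F_h(\varepsilon)-(1-\varrho)b_h^T\varepsilon-s^2(\varepsilon^TS_h\varepsilon-\tr S_h)/2.
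\end{align*}
Since $1-\varrho\le s^2$, these displays and \eqref{eq:Z} imply
\begin{align*}
\mathbb E|F_{h_1}(\varepsilon')-F_{h_2}(\varepsilon')|\le2\Delta+Cs^2\sqrt{LR_*}\lesssim\Delta.
\end{align*}
As a function of $g$, the difference $F_{h_1}(\varepsilon')-F_{h_2}(\varepsilon')$ has odd part $sg^T\zeta$, where $\zeta=b_{h_1}-b_{h_2}+\varrho(S_{h_1}-S_{h_2})\varepsilon$. Because $g$ is symmetric, the expected absolute value of the difference is at least that of its odd part. Hence $s\,\E|\zeta|\lesssim\Delta$. Finally, \eqref{eq:Z} gives
\begin{align*}
\E|v_{h_1}-v_{h_2}|\le\E|\zeta|+s^2\E(|S_{h_1}\varepsilon|+|S_{h_2}\varepsilon|)\lesssim\Delta/s+s\sqrt{LR_*}=2\Delta^{1/2}(LR_*)^{1/4}.
\end{align*}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Here $X_h=r\xi_h$ with independent standard normal variables $\xi_h$, and $w_h\propto e^{\beta X_h}$. The entropy of $w$ is at most $\log m$, so $\beta\av{X_h}\ge\log\sum_he^{\beta X_h}-\log m\ge\beta\max_hX_h-\log m$. Lemma~\ref{lem:stein} gives
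\begin{align*}
\beta V\ge r\,\mathbb E\max_h\xi_h-\beta^{-1}\log m.
\end{align*}
The claim follows from $\mathbb E\max_h\xi_h\gtrsim\sqrt{\log m}$ and $H\le1+\log m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:H}]
For any fixed probability measure $\nu$ on $\mathcal H$, we have $\mathcal I\le\E\,\mathrm{KL}(w\,\|\,\nu)$. The uniform $\nu$ gives (i).

For (ii), use the covering to partition $\mathcal H$ into at most $N$ cells, and discard those with $\pi$-measure zero. Within a cell, $\log m_h(y)-\log m_h(\mu)$ varies by at most
\begin{align*}
e(y)=\frac{|y|^2+|\mu|^2}{2(n+|\mu|^2)},
\end{align*}
and $\E e(y)\le1$. The conditional law of $w$ on a cell thus has density at most $e^{e(y)}$ relative to its version at $y=\mu$. Let $\nu$ be the equally weighted mixture of the latter laws. Then $\mathrm{KL}(w\,\|\,\nu)\le\log N+e(y)$.

For (iii), there are at most $n^p$ values of $k$. Fix one, which fixes the eigenvectors of $S_h$. By \eqref{eq:eig}, $s_j=a/(1+c\gamma_j)$ for some $a\in(0,1)$ and $c\ge0$ that do not depend on $j$. As $c$ varies, $((1+c\gamma_j)^{-1})_j$ traces a coordinatewise monotone curve in $[0,1]^{J-1}$, whose $\ell_1$-length is at most $n$. Partition this curve, the range of $a$, and the range of $t_h$ into pieces of length at most a small constant times $(n+|\mu|^2)^{-1}$. This uses at most $Cn(n+|\mu|^2)^3$ cells.
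\end{proof}

\section{Proofs for Tempered Basis Exploration}

Let $\psi_1,\dots,\psi_J$ be the B-splines with $k$ knot intervals and repeated boundary knots. Let $M_k$ be the orthogonal projection onto the range of $B_k$, let $M_0$ be the projection onto the constants, and put $r_k=(I-M_k)\mu$.

We use the following properties of B-splines \citep{deboor}. They are nonnegative, sum to one, and have derivatives of order $k$. Their Lebesgue Gram matrix has eigenvalues of order $1/k$. The coefficient of $\psi_i$ in a spline is bounded by a multiple of the supremum of that spline on the support of $\psi_i$. Every $C^\alpha$ function with $\alpha\le l$ can be approximated uniformly to within $O(k^{-\alpha})$. We also use the following consequence of \ref{a3} and integration by parts. For every continuous $\varphi$ with total variation $\mathrm{TV}(\varphi)$,
\begin{align}\label{eq:koksma}
\Big|n^{-1}\sum_i\varphi(x_i)-\int\varphi\,\omega\Big|\lesssim n^{-1/3}\,\mathrm{TV}(\varphi).
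\end{align}
Since $G_k$ is banded, it follows that for $k=o(n^{1/3})$ its eigenvalues are of order $1/k$. Together with $\|P_k\|_{\rm sp}\le16$ and \eqref{eq:eig}, this gives, for such $k$,
\begin{align}\label{eq:rho}
\tau_0\le\rho_j\lesssim k,\qquad\|M_k-S_h\|_{\rm sp}\lesssim\frac1n+\frac k{n\lambda}.
\end{align}

The proof rests on four lemmas, which are proved in Appendix~\ref{app:rest}. The first describes the approximation error. Its leading term is classical \citep{barrow,zhou}.

\begin{lemma}\label{lem:bias}
Suppose that \ref{a3} and \ref{a4} hold and that $k,K=O(n^{1/9})$.
\begin{enumerate}[label=\rm(\roman*),nosep]
\item We have $\|r_k\|_n^2\asymp k^{-2l}$, and $\|r_k\|_n^2=c_0k^{-2l}+O(k^{-2l-1})$ for a constant $c_0>0$.
\item For fixed $A>1$ and every probability vector $\nu$ on the integers in $[K/A,AK]$, we have $\|\sum_k\nu_kr_k\|_n^2\lesssim K^{-2l}\max_k\nu_k$.
\end{enumerate}
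\end{lemma}

Gaussian and chi-squared tail bounds give an event $\mathcal E$ of probability at least $1-n^{-4}$ on which, for all $k\in\mathcal K$,
\begin{align}\label{eq:E}
|\varepsilon|^2\lesssim n,\qquad|r_k^T\varepsilon|\lesssim|r_k|\sqrt{\log n},\qquad\big||M_k\varepsilon|^2-\sigma_0^2J\big|\lesssim\sqrt{k\log n}+\log n.
\end{align}
Put $D_h=-\log\det(I-S_h)\ge0$ and $U_h=y^T(M_k-S_h)y\ge0$. The weights \eqref{eq:tw} are proportional to $e^{\beta\Lambda_h}\pi(d\tau,d\lambda)$, where
\begin{align}\label{eq:Lam}
\Lambda_h=\log\pi(k)-\frac{D_h}2-\frac{|r_k|^2+2r_k^T\varepsilon-|M_k\varepsilon|^2+U_h}{2\sigma^2}.
\end{align}
The next two lemmas assume \ref{a3}, \ref{a5}, and $\beta k_n\to\infty$. They hold on $\mathcal E$ simultaneously for all $\sigma\in[\sigma_0/2,2\sigma_0]$ in \eqref{eq:Lam}.

\begin{lemma}\label{lem:loc}
Let $f_0$ be bounded, and let $K$ be an integer with $k_n\le K=o(n^{1/3})$ and $|r_K|^2\lesssim K\log n$. Then, for a constant $A$, the weights give mass at least $1-n^{-3}$ to
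\begin{align*}
\{h:\ k\le AK,\ \ |r_k|^2+U_h+D_h\le AK\log n\}.
\end{align*}
Under \ref{a4}, and with a larger $A$, they give mass at least $1-n^{-3}$ to
\begin{align*}
\mathcal B=\{h:\ k_n/A\le k\le Ak_n,\ \ (Ak_n\log n)^{-1}\le\lambda\le n^A\}.
\end{align*}
\end{lemma}

\begin{lemma}\label{lem:flat}
Assume also \ref{a4}. If $h=(k,\tau,\lambda)\in\mathcal B$ and $h'=(k',\tau,\lambda)$ with $k<k'\le k+\sqrt{k_n}$, then $|\Lambda_{h'}-\Lambda_h|\lesssim\sqrt{k_n}\log n$.
\end{lemma}

For a probability vector $\nu$ on the integers in $[k_n/A,Ak_n]$, put $M_\nu=\sum_k\nu_kM_k$ and $Z_{\nu,i}=(M_\nu\varepsilon)_i/\{\sigma_0d_i(M_\nu)\}$.

\begin{lemma}\label{lem:clt}
Under \ref{a3}, we have $d_i(M_\nu)^2\gtrsim k_n/n$ uniformly in $i$ and $\nu$. For every bounded Lipschitz function $\varphi$,
\begin{align*}
\sup_\nu\Big|n^{-1}\sum_i\varphi(Z_{\nu,i})-\int\varphi\,d\mathrm N(0,1)\Big|\to0\quad\text{in probability}.
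\end{align*}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:temp}]
Since $|\hat f_h|\le|y|$, the complement of $\mathcal E$ and the exceptional sets of Lemma~\ref{lem:loc} contribute $o(1)$ to $\E|\bar f-\mu|^2$.

For (iii), apply Lemma~\ref{lem:loc} with $K=\lceil(n/\log n)^{1/(2\alpha+1)}\rceil$. Because $0\preceq M_k-S_h\preceq I$, every $h$ in the first set of that lemma satisfies
\begin{align*}
|\hat f_h-\mu|\le|r_k|+|M_k\varepsilon|+\sqrt{U_h}\lesssim\sqrt{K\log n}.
\end{align*}
Jensen's inequality proves (iii), and hence also the upper bound in (i).

For the lower bound in (i), note that $R_h\ge|r_k|^2\gtrsim k_n\log n$ on $\mathcal B$ by Lemma~\ref{lem:bias}. Thus $\bar R\gtrsim k_n\log n$. Lemma~\ref{lem:H} gives $H\lesssim\log n$. Theorem~\ref{thm:oracle} with $\eta=1/2$ now yields
\begin{align*}
\E|\bar f-\mu|^2\ge ck_n\log n-C\beta^{-2}\log n,
\end{align*}
which proves (i) for large $C_0$.

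For (ii), work on $\mathcal E$ and let $\nu$ be the law of $k$ under $w$ conditioned on $\mathcal B$. Since $\beta\sqrt{k_n}\to0$, Lemma~\ref{lem:flat} shows that $\nu_k$ is at most $n^{o(1)}$ times the weight of each of the next $\lfloor\sqrt{k_n}\rfloor$ integers. Summing over these integers gives $\max_k\nu_k\le n^{o(1)}k_n^{-1/2}$. By \eqref{eq:rho}, $\|\bar S-M_\nu\|_{\rm sp}\lesssim k_n^2(\log n)/n$. Write
\begin{align*}
\bar f-\mu=M_\nu\varepsilon+e,\qquad e=-\sum_k\nu_kr_k+(\bar S-M_\nu)y.
\end{align*}
Lemma~\ref{lem:bias}(ii) and $k_n\le n^{1/9}$ give
\begin{align*}
|e|^2\lesssim n^{o(1)}k_n^{1/2}+k_n^4(\log n)^2/n=o(k_n).
\end{align*}
As $|M_\nu\varepsilon|^2\lesssim k_n$, the upper bound on the risk follows.

By the first part of Lemma~\ref{lem:clt}, $d_i(\bar S)/d_i(M_\nu)\to1$ uniformly in $i$, and $n^{-1}\sum_ie_i^2/d_i(M_\nu)^2\lesssim|e|^2/k_n\to0$. The second part of that lemma is uniform in $\nu$, so it applies to our data-dependent $\nu$. It shows that the empirical distribution of
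\begin{align*}
\frac{\bar f_i-\mu_i}{\sigma_0d_i(\bar S)},\qquad i=1,\dots,n,
\end{align*}
converges weakly, in probability, to $\mathrm N(0,1)$. This proves the coverage statement. It also shows that a positive fraction of the squared errors are at least a multiple of $k_n/n$, which gives the lower bound on the risk. Finally, $S_h$ does not depend on $\sigma$, and Lemmas~\ref{lem:loc} and~\ref{lem:flat} hold simultaneously in $\sigma$. The coverage argument therefore also applies with a consistent estimator of $\sigma_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
Put $K_0=n^{1/(2l+1)}$. If $k\le K_0$, then $R_h\ge|r_k|^2\gtrsim K_0$ by Lemma~\ref{lem:bias}. Suppose next that $k>K_0$ and $R_h\le K_0$. On centered vectors, $I-S_h$ has eigenvalues at least $\tau_0/(n\lambda+\tau_0)$. Since $|(I-M_0)\mu|^2\gtrsim n$, the bound $R_h\le K_0$ forces $n\lambda\gtrsim\sqrt{n/K_0}$, so that $n\lambda/K_0\to\infty$.

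Split $\{1,\dots,J\}$ into $m=\lfloor K_0/(4l)\rfloor$ consecutive blocks of nearly equal length. Consider coefficient vectors $\theta$ that take a constant value $a_j$ on the $j$th block. Then $\theta^TP_k\theta\lesssim\sum_ja_j^2$. The associated spline equals $a_j$ on an interval of length at least a multiple of $1/m$, so \ref{a3} gives $\theta^TG_k\theta\gtrsim m^{-1}\sum_ja_j^2$. By the min-max principle, at least $m-1$ of the $\gamma_j$ are $O(m)$. The corresponding $s_j$ exceed $1/2$, and hence $R_h\ge\sigma_0^2\tr S_h^2\gtrsim K_0$.

Thus $\inf_hR_h\gtrsim K_0$. Theorem~\ref{thm:oracle} and Lemma~\ref{lem:H} give the lower bound for the posterior mean. For the equally weighted average, $\tau=\lambda=1$ implies $\|M_k-S_h\|_{\rm sp}\lesssim1/n$. By Lemma~\ref{lem:bias}(ii), its risk is therefore at most a multiple of $K^{-2l-1}+K/n$.
\end{proof}

\section{Proofs of the Auxiliary Lemmas}\label{app:rest}

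\begin{proof}[Proof of Lemma~\ref{lem:bias}]
Let $\mathfrak b$ be the $1$-periodic extension of the Bernoulli polynomial of degree $l$. It has mean zero, belongs to $C^{l-2}$, and has Fourier coefficients of order $|j|^{-l}$. Define
\begin{align*}
\xi_k(x)=k^{-l}\,\mathfrak b(kx)\,f_0^{(l)}(x)/l!.
\end{align*}
For a polynomial $\phi$ of degree at most $l$, the function $\mathcal T\phi=\phi-k^{-l}\mathfrak b(k\,\cdot)\phi^{(l)}/l!$ is a spline of order $l$, because the leading terms cancel on every knot interval. Let $\phi_x$ be the Taylor polynomial of $f_0$ of degree $l$ at $x$, and choose a point $u_i$ in the support of $\psi_i$. Let $g_k$ be the spline whose $i$th coefficient is that of $\mathcal T\phi_{u_i}$. If $x$ lies in the support of $\psi_i$, then $\mathcal T(\phi_{u_i}-\phi_x)=O(k^{-l-1})$ on that support. The local bound on coefficients gives $g_k(x)=(\mathcal T\phi_x)(x)+O(k^{-l-1})$. Hence, uniformly on $[0,1]$,
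\begin{align*}
f_0-g_k=\xi_k+O(k^{-l-1}).
\end{align*}

For $l\le i\le k$, the B-spline $\psi_i$ is cardinal, and its translates by multiples of $1/k$ sum to one. Therefore $\int\mathfrak b(kx)\psi_i(x)dx=0$. Since $f_0^{(l)}\omega$ is Lipschitz and $n^{-1/3}\lesssim k^{-3}$, \eqref{eq:koksma} shows that the empirical inner product of $f_0-g_k$ with $\psi_i$ is $O(k^{-l-2})$. For the remaining $O(1)$ indices it is $O(k^{-l-1})$. As $\|G_k^{-1}\|_{\rm sp}\lesssim k$, we obtain $\|M_k(f_0-g_k)\|_n^2\lesssim k^{-2l-1}$. Because $r_k=(I-M_k)(f_0-g_k)$, it follows that
\begin{align}\label{eq:rk}
\|r_k-\xi_k\|_n^2\lesssim k^{-2l-1},\qquad\|r_k\|_n^2=\|\xi_k\|_n^2+O(k^{-2l-1}).
\end{align}
Using \eqref{eq:koksma} and integrating over each knot interval gives the expansion in (i), with $c_0=\int_0^1\mathfrak b^2\int_0^1(f_0^{(l)}/l!)^2\omega>0$. For each fixed $k$, $\|r_k\|_n$ converges to the $L_2(\omega)$-distance from $f_0$ to the spline space. This distance is positive, since a spline of order $l$ that belongs to $C^l$ is a polynomial of degree less than $l$. This completes (i).

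For each $j\ne0$, the functions $x\mapsto\exp(2\pi\mathrm ijkx)$, $k\ge1$, are orthonormal on $[0,1]$. Expanding $\mathfrak b$ in its Fourier series and applying Minkowski's inequality gives
\begin{align*}
\Big\|\sum_k\nu_k\xi_k\Big\|_{L_2}\lesssim K^{-l}\sum_{j\ne0}|j|^{-l}\Big(\sum_k\nu_k^2\Big)^{1/2}\lesssim K^{-l}\max_k\nu_k^{1/2}.
\end{align*}
By \eqref{eq:koksma}, passing to the empirical norm adds $O(n^{-1/3}K^{1-2l})$ to the square. Combining this with \eqref{eq:rk} and $\max_k\nu_k\gtrsim1/K$ proves (ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loc}]
Fix a compact interval in $(0,\infty)$ to which the prior of $\lambda$ gives positive mass. For $\lambda$ in this interval and $k=K$, \eqref{eq:rho} gives $D_h\lesssim K\log n$ and $U_h\lesssim K$. Hence $\Lambda_h\ge-C_1K\log n$ there. On the other hand, \eqref{eq:E} and \ref{a5} give, for every $h$,
\begin{align*}
\Lambda_h\le C\log n-c\,(k\log k+|r_k|^2+U_h+D_h).
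\end{align*}
Since $\log K\asymp\log n$, for large $A$ we have $\Lambda_h\le-(C_1+1)K\log n$ outside the first set. There are at most $n$ values of $k$, so the complement of that set has weight $O(n^{1-\beta K})$. This is at most $n^{-3}$ because $\beta K\to\infty$.

Under \ref{a4}, take $K=\lceil k_n\rceil$ and let $h$ belong to the first set. Lemma~\ref{lem:bias} forces $k\gtrsim k_n$. The bound $D_h\ge(J-1)\log\{1+n\lambda/(Ck)\}$ then forces $\log\lambda\lesssim\log n$. For every $k\asymp k_n$, we have $\|M_ky-\mu\|_n^2=(|r_k|^2+|M_k\varepsilon|^2)/n\lesssim k^{-2}$, and so
\begin{align}\label{eq:cent}
\|(M_k-M_0)y\|_n^2=\|(I-M_0)\mu\|_n^2+O(1/k)\asymp1.
\end{align}
Thus $U_h\gtrsim n\tau_0/(n\lambda+\tau_0)$, which forces $\lambda\gtrsim(k_n\log n)^{-1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Put $j=k'-k\le\sqrt{k_n}$. We bound the change in each term of \eqref{eq:Lam}. By \ref{a5}, $\log\pi(k)$ changes by $O(j\log n)$. So does $|r_k|^2$, by Lemma~\ref{lem:bias}(i) and $nk_n^{-2l}=k_n\log n$. By \eqref{eq:E}, both $r_k^T\varepsilon$ and $|M_k\varepsilon|^2$ change by $O(\sqrt{k_n}\log n)$.

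To treat $U_h$, let $\hat\theta$ be the least squares coefficient vector and let $\theta^*=(f_0(u_i))_i$, with $u_i$ as above. The spline with coefficients $\theta^*$ is uniformly within $O(1/k)$ of $f_0$, and $\|M_ky-\mu\|_n\lesssim1/k$. Hence $|\hat\theta-\theta^*|^2\lesssim1/k$. Adjacent entries of $\theta^*$ differ by $O(1/k)$, so $\hat\theta^TP_k\hat\theta\lesssim1/k$. By \eqref{eq:eig} and \eqref{eq:rho},
\begin{align*}
U_h=(1-s_0)|M_0y|^2+\frac{(1-\tau)\hat\theta^TP_k\hat\theta+\tau\|(M_k-M_0)y\|_n^2}\lambda\Big\{1+O\Big(\frac k{n\lambda}\Big)\Big\}.
\end{align*}
In view of \eqref{eq:cent}, this equals a term free of $k$ plus $O(1/(\lambda k)+k/(n\lambda^2))=O(\log n)$.

To treat $D_h$, put $\Omega_{k,\tau}=(1-\tau)P_k+\tau G_k$, so that $\Omega_{k,1}=G_k$. The eigenvalues of $G_k^{-1}\Omega_{k,\tau}$ are $\tau$ and the $\rho_i$. Therefore
\begin{align*}
D_h=\log(1+n\kappa^2)+\log\tau+(J-1)\log(n\lambda)-\log\det\Omega_{k,\tau}+\log\det\Omega_{k,1}+O\Big(\frac{k^2}{n\lambda}\Big).
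\end{align*}
On $\mathcal B$, the remainder is $o(1)$ and $|\log(n\lambda)|\lesssim\log n$. It remains to show that $\log\det\Omega_{k,\tau}$ changes by $O(j\log n)$, uniformly in $\tau\in[\tau_0,1]$.

The spectra of $\Omega_{k,\tau}$ and $\Omega_{k',\tau}$, and those of their principal submatrices, lie in $[c/k,C]$. Deleting one row and the corresponding column therefore changes a log-determinant by $O(\log n)$. Restrict both matrices to the indices $l,\dots,k$, which requires $O(j)$ deletions. On these indices $P_k$ and $P_{k'}$ agree, and the B-splines are cardinal. By \eqref{eq:koksma},
\begin{align*}
G_k(i,i')=k^{-1}\omega(i/k)\,\chi_{i-i'}+O(k^{-2}),
\end{align*}
where $\chi$ is the finitely supported autocorrelation sequence of the cardinal B-spline. The same expansion holds for $k'$. The two restricted matrices are banded, so they differ by $O(j/k^2)$ in spectral norm. They have fewer than $k$ eigenvalues, each at least $c/k$. By Weyl's inequality, their log-determinants differ by $O(j)$.
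\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clt}]
With $\psi=(\psi_1,\dots,\psi_J)^T$, we have $M_k(i,j)=n^{-1}\psi(x_i)^TG_k^{-1}\psi(x_j)$. Since $1/l\le|\psi(x)|^2\le1$ and $|\psi(x)-\psi(x')|\lesssim k|x-x'|$, there is a constant $c>0$ such that $M_k(i,j)\ge ck_n/n$ whenever $|x_i-x_j|\le c/k_n$ and $k\in[k_n/A,Ak_n]$. The same lower bound holds for $M_\nu(i,j)$. By \ref{a3}, each $i$ has at least a multiple of $n/k_n$ such indices $j$. This proves the first claim.

Put $\Phi_\nu=n^{-1}\sum_i\varphi(Z_{\nu,i})$. For fixed $\nu$, each $Z_{\nu,i}$ is standard normal. Moreover, $\Phi_\nu$ is Lipschitz in $\varepsilon$ with constant $O(k_n^{-1/2})$, by the first claim and $\|M_\nu\|_{\rm sp}\le1$. Fix an integer $m$. At most $n^m$ vectors $\nu'$ have all their entries in $m^{-1}\mathbb Z$. Gaussian concentration and a union bound show that $\Phi_{\nu'}\to\int\varphi\,d\mathrm N(0,1)$ in probability, uniformly over these vectors.

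For general $\nu$ we use Maurey's sampling argument \citep{pisier}. On $\mathcal E$, both $\|M_k\|_{\rm F}^2$ and $|M_k\varepsilon|^2$ are $O(k_n)$. Taking the empirical distribution of $m$ independent draws from $\nu$ shows that some $\nu'$ as above satisfies
\begin{align*}
\|M_\nu-M_{\nu'}\|_{\rm F}^2+|(M_\nu-M_{\nu'})\varepsilon|^2\lesssim k_n/m.
\end{align*}
Since $\sum_i\{d_i(M_\nu)-d_i(M_{\nu'})\}^2\le\|M_\nu-M_{\nu'}\|_{\rm F}^2$, the Cauchy--Schwarz inequality gives
\begin{align*}
\frac1n\sum_i|Z_{\nu,i}-Z_{\nu',i}|\lesssim\frac{|(M_\nu-M_{\nu'})\varepsilon|}{\sqrt{k_n}}+\frac{|M_{\nu'}\varepsilon|\,\|M_\nu-M_{\nu'}\|_{\rm F}}{k_n}\lesssim\frac1{\sqrt m}.
\end{align*}
Letting $n\to\infty$ and then $m\to\infty$ completes the proof.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Arlot and Genuer(2014)]{arlot} Arlot, S. and Genuer, R. (2014). Analysis of purely random forests bias. arXiv:1407.3939.
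\bibitem[Barrow and Smith(1978)]{barrow} Barrow, D. L. and Smith, P. W. (1978). Asymptotic properties of best $L_2[0,1]$ approximation by splines with variable knots. \emph{Quarterly of Applied Mathematics}, 36:293--304.
\bibitem[Bellec and Zhang(2021)]{bellec} Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{The Annals of Statistics}, 49:1864--1903.
\bibitem[Berk(1966)]{berk} Berk, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. \emph{The Annals of Mathematical Statistics}, 37:51--58.
\bibitem[Boucheron et al.(2013)]{blm} Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\bibitem[Brascamp and Lieb(1976)]{bl} Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{Journal of Functional Analysis}, 22:366--389.
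\bibitem[Chatterjee(2014)]{chatterjee} Chatterjee, S. (2014). \emph{Superconcentration and Related Topics}. Springer.
\bibitem[Compton et al.(2026)]{compton} Compton, S., Lugosi, G., Mourtada, J., Qian, J., and Zhivotovskiy, N. (2026). Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.
\bibitem[Dalalyan and Salmon(2012)]{dalalyan} Dalalyan, A. S. and Salmon, J. (2012). Sharp oracle inequalities for aggregation of affine estimators. \emph{The Annals of Statistics}, 40:2327--2355.
\bibitem[de Boor(2001)]{deboor} de Boor, C. (2001). \emph{A Practical Guide to Splines}. Springer, revised edition.
\bibitem[Derrida(1981)]{derrida} Derrida, B. (1981). Random-energy model: An exactly solvable model of disordered systems. \emph{Physical Review B}, 24:2613--2626.
\bibitem[George(1986)]{george} George, E. I. (1986). Minimax multiple shrinkage estimation. \emph{The Annals of Statistics}, 14:188--205.
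\bibitem[Hoeting et al.(1999)]{hoeting} Hoeting, J. A., Madigan, D., Raftery, A. E., and Volinsky, C. T. (1999). Bayesian model averaging: A tutorial. \emph{Statistical Science}, 14:382--417.
\bibitem[Huggins and Miller(2023)]{huggins} Huggins, J. H. and Miller, J. W. (2023). Reproducible model selection using bagged posteriors. \emph{Bayesian Analysis}, 18:79--104.
\bibitem[Lecu\'e and Mendelson(2013)]{lecue} Lecu\'e, G. and Mendelson, S. (2013). On the optimality of the aggregate with exponential weights for low temperatures. \emph{Bernoulli}, 19:646--675.
\bibitem[Leung and Barron(2006)]{leung} Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares regressions. \emph{IEEE Transactions on Information Theory}, 52:3396--3410.
\bibitem[Lim et al.(2023)]{lim} Lim, S., Pyeon, S., and Jeong, S. (2023). Penalty-induced basis exploration for Bayesian splines. arXiv:2311.13481.
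\bibitem[Minka(2000)]{minka} Minka, T. P. (2000). Bayesian model averaging is not model combination. MIT Media Lab note.
\bibitem[Nychka(1988)]{nychka} Nychka, D. (1988). Bayesian confidence intervals for smoothing splines. \emph{Journal of the American Statistical Association}, 83:1134--1143.
\bibitem[Peng and Yang(2022)]{pengyang} Peng, J. and Yang, Y. (2022). On improvability of model selection by model averaging. \emph{Journal of Econometrics}, 229:246--262.
\bibitem[Petrone et al.(2014)]{petrone} Petrone, S., Rousseau, J., and Scricciolo, C. (2014). Bayes and empirical Bayes: Do they merge? \emph{Biometrika}, 101:285--302.
\bibitem[Pisier(1981)]{pisier} Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, \'Ecole Polytechnique.
\bibitem[Ramer(1974)]{ramer} Ramer, R. (1974). On nonlinear transformations of Gaussian measures. \emph{Journal of Functional Analysis}, 15:166--187.
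\bibitem[Rousseau and Szab\'o(2017)]{rs17} Rousseau, J. and Szab\'o, B. (2017). Asymptotic behaviour of the empirical Bayes posteriors associated to maximum marginal likelihood estimator. \emph{The Annals of Statistics}, 45:833--865.
\bibitem[Rousseau and Szab\'o(2020)]{rs20} Rousseau, J. and Szab\'o, B. (2020). Asymptotic frequentist coverage properties of Bayesian credible sets for sieve priors. \emph{The Annals of Statistics}, 48:2155--2179.
\bibitem[Russo and Zou(2016)]{russo} Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. In \emph{Proceedings of AISTATS}.
\bibitem[Scott(1985)]{scott} Scott, D. W. (1985). Averaged shifted histograms: Effective nonparametric density estimators in several dimensions. \emph{The Annals of Statistics}, 13:1024--1040.
\bibitem[Wahba(1983)]{wahba} Wahba, G. (1983). Bayesian ``confidence intervals'' for the cross-validated smoothing spline. \emph{Journal of the Royal Statistical Society, Series B}, 45:133--150.
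\bibitem[Yang and Zhu(2018)]{yangzhu} Yang, Z. and Zhu, T. (2018). Bayesian selection of misspecified models is overconfident and may cause spurious posterior probabilities for phylogenetic trees. \emph{Proceedings of the National Academy of Sciences}, 115:1854--1859.
\bibitem[Yao et al.(2018)]{yao} Yao, Y., Vehtari, A., Simpson, D., and Gelman, A. (2018). Using stacking to average Bayesian predictive distributions. \emph{Bayesian Analysis}, 13:917--1007.
\bibitem[Zhou et al.(1998)]{zhou} Zhou, S., Shen, X., and Wolfe, D. A. (1998). Local asymptotics for regression splines and confidence regions. \emph{The Annals of Statistics}, 26:1760--1782.
\end{thebibliography}

\end{document}
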